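# Logic programming: completeness and the price of laxness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lax semantics models a logic program by a coalgebra that assigns instances of clauses to atoms, laxly with respect to substitution. In the presence of existential variables, the known lax models may either branch infinitely or miss theorems. We show that every logic program over a signature with a constant has a finitely branching lax model that proves all its theorems, and we determine how much branching such models need. At an atom with $n$ occurrences of variables, constants and unary function symbols, the worst case is asymptotic to the number of partitions of an $(n+1)$-element set, and one program of eleven clauses attains it. If derivations, still over finite terms, may be infinite, the worst case is instead asymptotic to the size of the largest antichain of partitions. Without laxness, one branch suffices. For some programs, none of these finitely branching models is computable.

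## 1. Introduction

Coalgebra gives a uniform account of the and-or trees of logic programming. A variable-free program over a set $At$ of atoms is a map $p:At\to P_fP_fAt$, where $P_f$ is the finite powerset functor, and its trees are obtained by unfolding $p$ [1]. For first-order programs, one must also say how $p$ interacts with substitution. Bonchi and Zanasi do so by saturation [5]. Komendantskaya and Power do so by laxness [2, 3]: whatever may be done at an atom may also be done at its instances.

In [4], Komendantskaya and Power unify the two approaches, associating laxness with theorem proving and saturation with proof search. They also address the main obstacle to a finitary semantics, namely *existential* variables, which occur in the body of a clause but not in its head.

**Example 1.** Consider graph connectivity with a single edge:

1. $\mathtt{connected}(x,x)\gets$
2. $\mathtt{connected}(x,y)\gets \mathtt{edge}(x,z),\ \mathtt{connected}(z,y)$
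3. $\mathtt{edge}(0,s(0))\gets$

The model of [2] substitutes every available term for $z$. Its trees contain a proof of every theorem, but they branch infinitely. The model of [4] treats $z$ as a local variable. Its trees branch finitely, but the tree for the theorem $\mathtt{connected}(0,s(0))$ contains no proof, because no head matches $\mathtt{edge}(0,z)$.

Completeness is not claimed in [4], where existential variables are seen as the point at which theorem proving gives way to problem solving. We ask how far that point can be moved. Can one keep finitely many instances of clauses at each atom, laxly, and still prove every theorem? If so, how many must one keep? Laxness is what makes the second question substantial.

**Example 2.** Consider membership of a list:

1. $\mathtt{member}(x,y)\gets\mathtt{nth}(z,y,x)$
2. $\mathtt{nth}(0,\mathtt{cons}(x,y),x)\gets$
3. $\mathtt{nth}(s(z),\mathtt{cons}(w,y),x)\gets\mathtt{nth}(z,y,x)$

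The theorem $\mathtt{member}(x_i,[x_1,\dots,x_n])$ has only the witness $z=s^{i-1}(0)$. So a lax model that proves these $n$ theorems must offer all $n$ witnesses at their common instance $\mathtt{member}(0,[0,\dots,0])$, although any one would do there.

We answer both questions in terms of the lattice of partitions of an $n$-element set, ordered by refinement. Let $B_n$, the Bell number, be the size of that lattice, and let $W_n$ be the size of its largest antichain. Define the *size* of an atom to be its number of occurrences of variables, constants and unary function symbols. Assuming that the signature has a constant, and considering models whose or-nodes are instances of the program's clauses, we prove the following.

- Every program has a lax model that proves all its theorems and has at most $(1+o(1))B_{n+1}$ or-nodes at each atom of size $n$ (Theorem 1). The model needs no local variables and is strict on injections, as required in [4].
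- For one fixed program and every $n\ge3$, there is an atom of size $n$ at which the least possible number of or-nodes is exactly $B_{n+1}$ (Theorem 3). Allowing local variables does not help.
- If derivations may be infinite, as in corecursive resolution [8], then $(1+o(1))W_{n+1}$ or-nodes suffice, and one fixed program needs $W_{n+1}$ (Theorems 2 and 4).

The $o(1)$ terms depend only on $n$. By the work of Canfield and Harper [13, 14, 15], $W_n/B_n=n^{-(e\ln 2)/4+o(1)}$, the exponent being about $-0.471$. So infinite derivations require less branching than finite ones. They require more computation, however: the halting problem is necessary and sufficient in the finite case, whereas no hyperarithmetical model need exist in the infinite case (Theorem 5).

The closest earlier work is [2, 3, 4]. The saturated semantics of [5], and its probabilistic extension [6], retain countably many instances of a clause. Existential variables can also be handled by adding unification steps, as in structural resolution [7], or removed by transforming the program [9, 10]. Here, both the program and the rule of inference stay fixed. Our upper bounds start from the classical fact, due to Plotkin and Reynolds [11, 12], that an atom has finitely many generalisations. The encodings in Theorem 5 are of the kind used by Tärnlund [16] and Blair [17]. Our main construction is the program of Theorem 3, which uses circularity to simulate a test for disequality.

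Section 2 defines complete lax models, and Section 3 counts generalisations. We give the upper bounds in Section 4 and the lower bounds in Sections 5 and 6. Section 7 draws the consequences for saturation, and Section 8 treats computability.

## 2. Theorem proving and lax models

Programs, signatures and terms are finite, and every signature contains a constant $0$. Variables are drawn from $x_1,x_2,\dots$, although we use other letters in clauses.

**Definition 1.** A *step* of a program $P$ is a substitution instance $A\gets A_1,\dots,A_k$ of one of its clauses. A *derivation* of $A$ is a possibly infinite tree of atoms with root $A$, in which each node forms a step with its children. An atom is a *theorem* if it has a finite derivation, and a *cotheorem* if it has a derivation.

Theorems are exactly the atoms provable by the term-matching rule of [4, Definition 2]. Applying a substitution throughout a derivation gives a derivation of the same shape. So instances of theorems are theorems, and likewise for cotheorems. Moreover, by substituting $0$ for all other variables, one may assume that a derivation of $A$ uses only the variables of $A$.

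Let $At(m)$ be the set of atoms with variables among $x_1,\dots,x_m$. Substitutions induce maps $\theta:At(m)\to At(m')$, making $At$ a functor on $\mathcal L_\Sigma^{op}$, where $\mathcal L_\Sigma$ is the Lawvere theory of the signature. The set $\int\! At(m)$ of [4, Section 6] consists of atoms that may also contain further, *local*, variables, taken up to renaming of those. It contains $At(m)$, and substitutions act on it without capture. We write $P_c$ for the countable powerset.

**Definition 2.** A *model* of $P$ is a family of functions
$$p_m:At(m)\longrightarrow P_cP_f\textstyle\int\! At(m)$$
such that each element of $p_m(A)$ is the image in $\int\! At(m)$ of the body of a step with head $A$. We call these elements the *or-nodes* at $A$, and we say that $p_m$ *admits* the steps that give rise to them. The model is

- *finitary* if every $p_m(A)$ is finite;
- *lax* if, for every substitution $\theta:At(m)\to At(m')$ and every $\beta\in p_m(A)$, the set $\theta\beta$ is contained in an element of $p_{m'}(\theta A)$;
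- *complete* if every theorem has a finite derivation each of whose steps is admitted by some $p_m$;
- *coinductively complete* if every cotheorem has a derivation each of whose steps is admitted by some $p_m$.

This is laxness for the order of [4, Definition 5]. As there, we work with actual sets, without identifying those that the order fails to separate. For the program of Example 1, the model of [2] is complete but not finitary, while that of [4] is finitary but complete in neither sense.

We have made these requirements weak in order to strengthen the lower bounds. The models that we construct satisfy stronger ones.

**Definition 3.** A model is *plain* if each $p_m$ takes values in $P_fP_fAt(m)$ and
$$\{\theta\beta\mid\beta\in p_m(A)\}\subseteq p_{m'}(\theta A),$$
with equality whenever $\theta$ is an injection of variables into variables.

A plain model is finitary and lax, and it defines a map $At\to P_fP_fAt$ in the category $Lax_{Inj}(\mathcal L_\Sigma^{op},Poset)$ of [4]. If it is complete, every theorem $A\in At(m)$ has a finite derivation admitted by $p_m$ alone: substitute $0$ for $x_{m+1},x_{m+2},\dots$. So the and-or tree obtained by unfolding $p_m$ from $A$ contains a proof of $A$. The same holds for cotheorems and coinductive completeness.

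## 3. Generalisations and partitions

An atom $G$ is a *generalisation* of $A$ if $A=\theta G$ for some $\theta$. The generalisations of $A$, up to renaming, form a poset $Gen(A)$ under instantiation. Put
$$E_n=\sum_{1\le j\le n/2} n^jB_{n+1-2j}.$$

**Proposition 1.** If $A$ has size $n$, then $Gen(A)$ has at most $B_{n+1}+E_n$ elements, and each of its antichains has at most $W_{n+1}+E_n$ elements.

*Proof.* First replace each unary symbol $s$ by a new binary symbol $s'$, rewriting $s(t)$ as $s'(t,0)$ throughout. This preserves size and instantiation. It also reflects instantiation, as one sees by erasing the second arguments again. So it embeds $Gen(A)$ in the corresponding poset for the new atom, and we may assume that $A$ has no unary function symbols.

Now $A$ has $n$ leaves, which we number $1,\dots,n$, and at most $n$ positions that hold compound terms. Call such a position a *cut* of $G\in Gen(A)$ if $G$ has a variable there. Call $G$ *full* if it has no cuts.

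A full $G$ determines a partition $\pi(G)$ of $\{1,\dots,n+1\}$. The leaves holding any one variable form a block, and the leaves holding constants form a block together with $n+1$. Suppose that $\pi(G)$ refines $\pi(G')$. Then every constant of $G$ is retained by $G'$. The leaves holding a variable of $G$ either all hold one variable of $G'$, or all hold constants in $G'$. In the latter case those constants are equal, because they are leaves of $A$ and $G$ generalises $A$. Hence $G'$ is an instance of $G$.

It follows that $\pi$ is injective and sends antichains to antichains. So there are at most $B_{n+1}$ full generalisations, and at most $W_{n+1}$ of them in any antichain.

Finally, let $G$ have $j\ge1$ cuts. Each cut lies above at least two leaves of $A$, so at most $n-2j$ leaves remain. A variable at a cut stands for a compound term, so it cannot also occur at a remaining leaf. Thus $G$ is determined by its set of cuts, the partition of the cuts according to their variables, and a partition, as above, of the remaining leaves together with one extra point. The number of choices is at most
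$$\binom nj B_jB_{n+1-2j}\le n^jB_{n+1-2j},$$
since $B_j\le j!$. So at most $E_n$ generalisations are not full. ∎

To estimate $E_n$, we use two standard facts (see [13]), in which $S(N,k)$ counts partitions with $k$ blocks:
$$\frac{B_N}{B_{N-1}}\sim\frac N{\ln N},\qquad \max_kS(N,k)\sim\frac{B_N\ln N}{\sqrt{2\pi N}}.$$

**Proposition 2.** $E_n=O(B_{n+1}\ln^2n/n)$, and $E_n=o(W_{n+1})$.

*Proof.* Put $N=n+1$. By the first fact, there is an absolute constant $c>0$ such that $B_k/B_{k-1}\ge ck/\ln N$ for $2\le k\le N$. Also,
$$N(N-1)\cdots(N-2j+1)\ge (N!)^{2j/N}\ge (N/e)^{2j}.$$
Hence $B_N/B_{N-2j}\ge(cN/(e\ln N))^{2j}$, and for large $N$,
$$\frac{E_n}{B_N}\le\sum_{j\ge1}\left(\frac{e^2\ln^2N}{c^2N}\right)^j=O\!\left(\frac{\ln^2N}{N}\right).$$
Partitions with a given number of blocks form an antichain, so $W_N\ge\max_kS(N,k)$. The second fact now gives $E_n/W_N=O(\ln N/\sqrt N)$. ∎

## 4. Finitary lax models for arbitrary logic programs

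The idea is to choose one step for each of a suitable set of atoms, and then to close under substitution.

**Proposition 3.** Let $\mathcal G$ be a set of atoms, no two being renamings of each other. For each $G\in\mathcal G$, choose a step $G\gets\beta_G$ that uses only the variables of $G$. Then
$$p_m(A)=\{\theta\beta_G\mid G\in\mathcal G,\ \theta G=A\}$$
defines a plain model, and $|p_m(A)|$ is at most the number of members of $\mathcal G$ that generalise $A$.

*Proof.* The equation $\theta G=A$ determines $\theta$ on the variables of $G$, and its values there are subterms of $A$. So each $G$ contributes at most one set, which lies in $At(m)$. By Proposition 1, only finitely many contribute.

If $\theta G=A$, then $\sigma\theta G=\sigma A$, which gives the inclusion of Definition 3. If $\sigma$ is an injection of variables and $\theta'G=\sigma A$, then the values of $\theta'$ on the variables of $G$ are subterms of $\sigma A$. So on those variables $\theta'=\sigma\theta$ for some $\theta$ with $\theta G=A$, which gives equality. ∎

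For finite derivations, the choice must avoid circularity. We shall also arrange it to give an exact bound on certain atoms. Call an atom a *comb* if it has no unary function symbols and the positions of its compound subterms lie on a single path.

**Theorem 1.** Every program has a complete plain model $p$ such that, for every atom $A\in At(m)$ of size $n$,
$$|p_m(A)|\le B_{n+1}+E_n=(1+o(1))B_{n+1},$$
and $|p_m(A)|\le B_{n+1}$ if $A$ is a comb.

*Proof.* For a theorem $A$, let $v(A)$ be its number of distinct variables and $h(A)$ the least height of a derivation. Call $A$ *essential* if it is not an instance of a theorem with fewer variables.

Let $\mathcal G$ contain one essential theorem from each renaming class. For $G\in\mathcal G$, take a derivation of height $h(G)$ that uses only the variables of $G$, and choose its first step. Propositions 1–3 give a plain model that satisfies the first bound.

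For completeness, we show that every theorem $A$ has a finite derivation consisting of instances of chosen steps. This property passes from an atom to its instances. We argue by lexicographic induction on $(v(A),h(A))$. If $A$ is not essential, it is an instance of a theorem with smaller $v$, and we are done. If it is essential, we may assume that $A\in\mathcal G$. Each atom $A'$ of $\beta_A$ is then a theorem with $v(A')\le v(A)$ and $h(A')<h(A)$, so the induction hypothesis applies to it.

Now let $A$ be a comb. Distinct cuts never lie on one path, so a generalisation $G$ of $A$ has at most one cut, and the variable there occurs nowhere else. Define a full generalisation $\widehat G$ by replacing that variable by the corresponding subterm of $A$, with distinct fresh variables at its leaves. If $G$ is full, put $\widehat G=G$. As there are at most $B_{n+1}$ full generalisations, it suffices to show that $G\mapsto\widehat G$ is injective, up to renaming, on the members of $\mathcal G$ that generalise $A$.

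Suppose that distinct members $G$ and $G'$ have the same image. A generalisation can be recovered from its image and its cut. So we may assume that $G$ has a cut, and that $G'$ has a lower cut or none. Then, up to renaming, $G'$ arises from $G$ by replacing the variable at the cut by a compound term whose leaves are distinct fresh variables. There are at least two of these, so $v(G')>v(G)$. This contradicts the fact that $G'$ is essential. ∎

When derivations may be infinite, circularity is harmless, and fewer choices are needed.

**Theorem 2.** Every program has a coinductively complete plain model $p$ such that, for every atom $A\in At(m)$ of size $n$,
$$|p_m(A)|\le W_{n+1}+E_n=(1+o(1))W_{n+1}.$$

*Proof.* Let $\mathcal G$ consist of the cotheorems that are not proper instances of cotheorems, one from each renaming class. For $G\in\mathcal G$, choose the first step of a derivation that uses only the variables of $G$. The members of $\mathcal G$ that generalise $A$ form an antichain, so Propositions 1–3 give a plain model with the stated bound.

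Since $Gen(A)$ is finite, every cotheorem $A\in At(m)$ has the form $\theta G$ with $G\in\mathcal G$. The step $A\gets\theta\beta_G$ is admitted by $p_m$, and its body consists of cotheorems in $At(m)$. Repeating this at each atom of the body, indefinitely, produces an admitted derivation. ∎

## 5. A lower bound for finite derivations

From now on, the signature consists of $0$ and one binary symbol, written as a dot. We write $[t_1,\dots,t_k]$ for $t_1\cdot(\cdots(t_k\cdot0))$, and $\bar k$ for the list of $k$ zeros. For a vector $g$ of natural numbers, $\bar g$ is the list of the $\bar g_i$.

In each program that we construct, the only clause for the predicate $\mathtt q$ is $\mathtt q(t)\gets\mathtt r(t,z)$. The following is our only use of laxness.

**Proposition 4.** Let $p$ be a lax model of such a program, and let some $p_m$ admit $\mathtt q(t)\gets\mathtt r(t,c)$, with $c$ ground. Then $\{\mathtt r(t^0,c)\}\in p_0(\mathtt q(t^0))$, where $t^0$ is $t$ with all variables replaced by $0$.

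*Proof.* Apply laxness to the substitution of $0$ for $x_1,\dots,x_m$. Some element of $p_0(\mathtt q(t^0))$ must contain $\mathtt r(t^0,c)$, and every element of it is a singleton. ∎

To match Theorem 1, we need a separate witness for every partition. But a witness for a finer partition, that is, for a more general atom, remains a witness for every coarser one. No clause can exclude it by testing that two terms differ, because theorems are closed under substitution.

We get around this as follows. Where we would like to test that two entries differ, we overwrite one by the other and ask for the resulting atom to be proved. If the entries are equal, that is the atom with which we started, so the witness makes no progress.

**Definition 4.** Bell denotes the following logic program.

1. $\mathtt q(t)\gets\mathtt r(t,z)$
2. $\mathtt r(t,z)\gets\mathtt{flat}(t,x),\ \mathtt{gaps}(0,x,z)$
3. $\mathtt{flat}((u\cdot v)\cdot w,\ [u,v,w,0])\gets$
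4. $\mathtt{flat}(u\cdot t,\ u\cdot x)\gets\mathtt{flat}(t,x)$
5. $\mathtt{gaps}(a,0,0)\gets$
6. $\mathtt{gaps}(a,\ u\cdot x,\ d\cdot z)\gets\mathtt{gap}(a,u,x,x,d),\ \mathtt{gaps}(u\cdot a,x,z)$
7. $\mathtt{gap}(a,u,x,0,0)\gets$
8. $\mathtt{gap}(a,u,x,\ u\cdot y,\ 0)\gets$
9. $\mathtt{gap}(a,u,x,\ v\cdot y,\ 0\cdot d)\gets\mathtt{redo}(a,v\cdot x),\ \mathtt{gap}(a,u,x,y,d)$
10. $\mathtt{redo}(u\cdot a,\ x)\gets\mathtt{redo}(a,u\cdot x)$
11. $\mathtt{redo}(0,x)\gets\mathtt{flat}(t,x),\ \mathtt q(t)$

Fix $n\ge3$ and put $N=n+1$. A *word* is a sequence $u=(u_1,\dots,u_N)$ in which each letter is a variable or $0$, and $u_N=0$. Equality of letters defines a partition $\pi(u)$ of $\{1,\dots,N\}$, and every partition arises in this way. Put
$$\langle u\rangle=u_1\cdot\bigl(\cdots\bigl(u_{n-3}\cdot((u_{n-2}\cdot u_{n-1})\cdot u_n)\bigr)\bigr),\qquad Q_n=\mathtt q(\langle0,\dots,0\rangle).$$
The atom $Q_n$ is a comb of size $n$. The final left turn prevents $\langle u\rangle$ from generalising the terms for longer words.

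Say that $g\in\mathbb N^N$ *fits* $u$ if, for each $i$, the number $j=i+g_i+1$ satisfies either $j=N+1$, or $j\le N$ and $u_j=u_i$. There is a pointwise least vector $d(u)$ that fits $u$. For that vector, $j$ is the next element of the block of $i$, or $N+1$ if there is none. So $d(u)$ and $\pi(u)$ determine each other.

For $i<j\le N$, let $u^{ij}$ be the word obtained from $u$ by replacing its $i$th letter by $u_j$. Define a *fragment* in the same way as a derivation, except that atoms with predicate $\mathtt q$ are left unexpanded.

**Proposition 5.** Let $u$ be a word and $c$ a term. There is a fragment with root $\mathtt r(\langle u\rangle,c)$ if and only if $c=\bar g$ for some $g$ that fits $u$. Every such fragment is finite, and its $\mathtt q$-atoms are exactly
$$\mathtt q(\langle u^{ij}\rangle)\qquad\text{for } 1\le i<j\le i+g_i .$$

*Proof.* No letter is compound. So, as Clause 4 descends through $\langle u\rangle$, Clause 3 can apply only at the left turn, and beyond the turn neither clause applies. Hence $\mathtt{flat}(\langle u\rangle,x)$ has a derivation exactly when $x=[u_1,\dots,u_N]$. Clause 3 applies only to lists of length four, so $\mathtt{flat}(t,[u_1,\dots,u_N])$ has a derivation exactly when $t=\langle u\rangle$. These derivations are finite.

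Clause 2 therefore leads to $\mathtt{gaps}(0,[u_1,\dots,u_N],c)$. Clauses 5 and 6 force $c$ to be a list $[c_1,\dots,c_N]$, and they produce the atoms $\mathtt{gap}(a_i,u_i,b_i,b_i,c_i)$, where
$$a_i=[u_{i-1},\dots,u_1],\qquad b_i=[u_{i+1},\dots,u_N].$$

Clause 9 shortens the fourth argument. So it is applied some number $g_i\le N-i$ of times, after which Clause 7 or 8 must apply. That is possible exactly when $c_i=\bar g_i$ and the remaining list is empty or begins with $u_i$. This is the condition that $g$ fit $u$.

The applications of Clause 9 produce $\mathtt{redo}(a_i,u_j\cdot b_i)$ for $i<j\le i+g_i$. Clause 10 rebuilds from this the list of letters of $u^{ij}$. By the first paragraph, Clause 11 then produces $\mathtt q(\langle u^{ij}\rangle)$. ∎

**Theorem 3.** Every complete lax model $p$ of Bell satisfies $|p_0(Q_n)|\ge B_{n+1}$ for all $n\ge3$. Some complete plain model attains equality for all $n\ge3$.

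*Proof.* We first show that $\mathtt q(\langle u\rangle)$ is a theorem for every word $u$, by lexicographic induction on $(d(u)_N,\dots,d(u)_1)$. Use the witness $\overline{d(u)}$. By Proposition 5, it remains to prove $\mathtt q(\langle u^{ij}\rangle)$ for $i<j\le i+d(u)_i$. The words $u^{ij}$ and $u$ agree after position $i$, so $d(u^{ij})_k=d(u)_k$ for $k>i$. Positions $i$ and $j$ of $u^{ij}$ hold the same letter, so
$$d(u^{ij})_i\le j-i-1<d(u)_i.$$
Thus the induction hypothesis applies.

Now let $p$ be complete and lax, and take an admitted finite derivation of $\mathtt q(\langle u\rangle)$. Choose a node labelled $\mathtt q(\langle u\rangle)$ that has no proper descendant with the same label. By Proposition 5, its child is $\mathtt r(\langle u\rangle,\bar g)$ for some $g$ that fits $u$.

We claim that $g=d(u)$. Otherwise $g_i>d(u)_i$ for some $i$. Then $j=i+d(u)_i+1$ satisfies $j\le i+g_i\le N$, so $u_j=u_i$ and $u^{ij}=u$. By Proposition 5, the chosen node has a proper descendant labelled $\mathtt q(\langle u\rangle)$, a contradiction.

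Proposition 4 now gives
$$\{\mathtt r(\langle0,\dots,0\rangle,\overline{d(u)})\}\in p_0(Q_n)$$
for every word $u$. There are $B_N$ distinct vectors $d(u)$, which proves the lower bound. As $Q_n$ is a comb, the model of Theorem 1 attains it. ∎

## 6. A lower bound for infinite derivations

Circular witnesses can no longer be excluded, but incomparable partitions can still be given separate witnesses. To select a largest antichain, we use the usual simulation of machines by Horn clauses [16], taking care that it introduces no infinite derivations.

**Proposition 6.** For every decidable set $D$ of ground terms, there is a program with a predicate $\mathtt{ok}$ such that $\mathtt{ok}(c)$ is a theorem if $c\in D$, and is not a cotheorem for any other term $c$.

*Proof.* The set $D$ is decided by a deterministic machine whose finitely many registers hold ground terms, with instructions that clear, copy, pair, test for $0$ and split (see [18]).

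Introduce a predicate for each instruction, with the registers as arguments. Each instruction becomes one or two clauses with non-overlapping heads, one body atom each and no existential variables. Acceptance becomes a fact, and rejection has no clause. Add
$$\mathtt{ok}(x)\gets\mathtt{gr}(x),\mathtt{start}(x,0,\dots,0),\qquad \mathtt{gr}(0)\gets,\qquad \mathtt{gr}(x\cdot y)\gets\mathtt{gr}(x),\mathtt{gr}(y).$$
A derivation of $\mathtt{ok}(c)$ forces $c$ to be ground. It must then follow the machine's unique, finite run on $c$, and it can be completed exactly when that run accepts. ∎

**Theorem 4.** There is a program such that each of its coinductively complete lax models $p$ satisfies $|p_0(Q_n)|\ge W_{n+1}$ for all $n\ge3$.

*Proof.* For each $N\ge4$, let $\mathcal A_N$ be the first largest antichain of partitions of $\{1,\dots,N\}$ in some fixed effective enumeration. Let $D$ consist of the terms $\overline{d(u)}$ for words $u$ of any length $N\ge4$ with $\pi(u)\in\mathcal A_N$. This set is decidable, since $N$ can be read from the term.

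Take Clauses 1–9 of Bell. Delete the $\mathtt{redo}$ atom from Clause 9, add $\mathtt{ok}(z)$ to the body of Clause 2, and add the clauses of Proposition 6 for $D$. By the proof of Proposition 5, $\mathtt r(\langle u\rangle,c)$ is a cotheorem exactly when $c\in D$ and $c=\bar g$ for some $g$ that fits $u$.

Let $\pi(u)\in\mathcal A_N$. Then $\overline{d(u)}$ is such a witness, so $\mathtt q(\langle u\rangle)$ is a cotheorem. Any witness has the form $\overline{d(u')}$, where $\pi(u')\in\mathcal A_N$ and $d(u')$ fits $u$. The latter condition says that consecutive elements of each block of $\pi(u')$ hold equal letters in $u$. So $\pi(u')$ refines $\pi(u)$, and the two are equal because $\mathcal A_N$ is an antichain.

Thus every derivation of $\mathtt q(\langle u\rangle)$ starts with the witness $\overline{d(u)}$. Coinductive completeness and Proposition 4 give a distinct element of $p_0(Q_n)$ for each member of $\mathcal A_{n+1}$. ∎

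## 7. Complete models and saturation

Any family $p$, lax or not, has a saturation, which sends an atom $A$ to the tuple of the sets $p_{m'}(\theta A)$, indexed by substitutions $\theta$ [5]. This is a natural transformation into a right Kan extension. The unification in [4, Section 5] rests on a subobject of that Kan extension, an inserter, through which the saturation factors exactly when $p$ is lax. For the model that admits all steps, the factorisation is automatic. For economical models, it has a cost.

**Corollary 1.** Every program has a complete model, and a coinductively complete model, whose saturation has at most one or-node for each atom and substitution. If the saturation of a complete model of Bell factors through the inserter, it has at least $B_{n+1}$ or-nodes at $Q_n$ and the identity substitution, for all $n\ge3$.

*Proof.* For each theorem $A\in At(m)$, let $p_m$ admit just the first step of a derivation of least height within $At(m)$, and put $p_m(A)=\emptyset$ for all other atoms. This model is complete by induction on height. For cotheorems, take the first step of any derivation within $At(m)$, and iterate as in Theorem 2. The second assertion is Theorem 3. ∎

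## 8. Complete models and computability

We regard a finitary model as the function that, given $m$ and $A$, returns a list of the elements of $p_m(A)$. The finitary model of [4] is computable. In general, that cannot be combined with completeness, however much finite branching one allows.

**Theorem 5.**

1. For every program, the model of Theorem 1 may be chosen computable from the halting problem.
2. There is a program all of whose finitary complete lax models compute the halting problem.
3. There is a program none of whose finitary coinductively complete lax models is hyperarithmetical.

*Proof.* (1) Being a theorem, and having a derivation of at most a given height, are recursively enumerable properties, so the oracle decides them. As $Gen(A)$ can be listed, the oracle determines the essential generalisations $G$ of $A$ and the numbers $h(G)$. Name the variables of each $G$ in order of first occurrence, and search for the first suitable derivation.

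(2) Let $D$ consist of the terms $\bar k\cdot\bar\imath$ such that the $i$th Turing machine halts after exactly $k$ steps. Take the clause for $\mathtt q$, the clauses of Proposition 6, and
$$\mathtt r(t,z)\gets\mathtt{ok}(z\cdot t).$$
If machine $i$ halts after exactly $k$ steps, then $\mathtt q(\bar\imath)$ is a theorem whose only witness is $\bar k$. By Proposition 4, $\{\mathtt r(\bar\imath,\bar k)\}\in p_0(\mathtt q(\bar\imath))$. So one decides halting by testing the finitely many witnesses listed there.

(3) By Kleene's normal form theorem (see [19]), there is a uniformly decidable sequence of trees $T_i\subseteq\mathbb N^*$ such that
$$X=\{i\mid T_i\text{ has no infinite path}\}$$
is $\Pi^1_1$-complete, and hence not hyperarithmetical. Let $D$ consist of the lists $[\bar k_l,\dots,\bar k_1,\bar\imath]$ with $(k_1,\dots,k_l)\in T_i$. Take the clause for $\mathtt q$, the clauses of Proposition 6, and
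$$\mathtt r(t,z)\gets\mathtt{ok}(z\cdot t),\ \mathtt q(z\cdot t).$$
The successive witnesses in a derivation of $\mathtt q([\bar\imath])$ form an infinite path of $T_i$, and every infinite path arises in this way.

Let $p$ be finitary, lax and coinductively complete. Let $T_i^p\subseteq T_i$ consist of the sequences all of whose corresponding $\mathtt q$-steps are admitted by $p_0$. By coinductive completeness and Proposition 4, $T_i^p$ has an infinite path exactly when $T_i$ has one. The levels of $T_i^p$ are finite and computable from $p$. By König's lemma, $i\in X$ exactly when one of them is empty. So $X$ is recursively enumerable relative to $p$, and $p$ cannot be hyperarithmetical. ∎

## 9. Conclusions and Further Work

Finite branching, laxness and completeness are compatible, even in the presence of existential variables. The worst-case branching is asymptotic to the size of the partition lattice for finite derivations, and to its width for infinite ones. In neither case can the model always be computable. So the finitary semantics of [4], which is computable and has at most one or-node per clause, cannot be made complete for all programs without losing both of those properties.

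The lower bounds concern models in the sense of Definition 2, whose states are atoms and whose or-nodes are instances of the given clauses. They do not apply to semantics that postpone the choice of witnesses by unification, or that first transform the program.

We have determined the optimum exactly at the atoms $Q_n$ in the finite case, but otherwise only asymptotically, and we do not know how much of the term $E_n$ is necessary. It would also be useful to find syntactic conditions, weaker than the absence of existential variables, that guarantee a computable complete lax model with polynomial branching.
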